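# PREPAY: The Optimal Price of Service Level Guarantees When an LLM Router May Ask a Second Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM router under a service level agreement (SLA) must learn which model to use while keeping its satisfaction rate above a target. MESS+ does so by occasionally querying its entire model zoo on one request. We determine what such extra queries are worth. Consider $M$ models, $T$ requests, and $N>T^4$ routing policies, and assume only that some mixture of the policies meets the SLA. A router that queries one model per request can be forced to fall $\Omega(\sqrt{MT\log N})$ satisfied requests short of the target. If it may overspend by $\varepsilon$ per request and serve the best output it obtains, the minimax shortfall becomes
$$\Theta\Big(\sqrt{T\log(1/\varepsilon)}+\frac{M\log N}{\varepsilon^2}\Big)$$
for all $\varepsilon$ between $(M\log N/T)^{1/4}$ and a constant. The part due to learning no longer grows with $T$. Our algorithm, PREPAY, attains this rate with at most two queries per request, and no adaptive cascade does better. For routers that query either one model or all of them, a shortfall of order $\sqrt{T\log T}$ costs $\tilde\Theta(M\sqrt{\log N}\,T^{-1/4})$ per request. This is the dependence on $M$ and $T$ that appears in the analysis of MESS+.

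## 1 Introduction

A model zoo lets an inference provider save money by sending easy requests to small models. An SLA limits these savings by requiring that a fraction $\alpha$ of requests be answered satisfactorily. MESS+ [1] combines a virtual queue, which tracks the SLA, with a satisfaction predictor that is trained online. The training labels come from exploration steps in which every model answers the same request. Its authors list the need for these complete labels as a limitation, and the follow-up work [2] removes it. Three observations suggest a closer look at this step.

**Existing guarantees depend on how hard the router is to learn.** MESS+ assumes that its predictor eventually picks models whose satisfaction probability exceeds $\alpha$ by a margin. Its bound depends on how long this takes. Constrained bandit methods avoid that assumption, but their violation bounds multiply $\sqrt T$ by the square root of the complexity of the learned class.

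**Querying several models gives more than labels.** The provider holds several outputs and can serve the best one. The pseudocode of MESS+ does this, while its text serves the output of the largest model. We will see that the two conventions have different minimax rates.

**The rate $M/T^{1/4}$ is unexplained.** This term in the cost bound of [1] is larger than the usual bandit rate. It is unclear whether any natural requirement makes it necessary.

These observations lead to our question:

> *How much SLA violation can a router avoid by paying for more than one model on some requests, and how many models does it need to ask?*

**Contributions.** We give the minimax trade-off between violation and cost, up to absolute constants, in the range where extra queries help. The upper bound needs no SLA slack and no correctly specified predictor. Its SLA guarantee also covers adaptively chosen requests. The lower bound holds for every adaptive querying strategy, including cascades [3]. Two queries per request are optimal, and querying the whole zoo is more expensive by a factor of order $\sqrt M$. When the SLA has a small slack $\gamma$ and no expected violation is allowed, the cost of learning scales as $\gamma^{-1/3}$ instead of $\gamma^{-1}$.

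*Table 1: Total violation and cost gap per request. The first two rows assume full feedback, and their constants depend on the slack and on the predictor, whose minimum loss is $F_{\min}$. The last three rows refer to the regime of Corollary 2.*

| Approach | Queries | Needs slack | Violation | Cost gap |
|---|---|---|---|---|
| MESS+ [1] | 1 or $M$ | yes | $O(\sqrt T)$ | $O(MT^{-1/4}+MF_{\min})$ |
| SLARouter [2] | 1 | yes | $O(\sqrt T)$ | $O(MT^{-1/4}+MF_{\min})$ |
| Any single-query router | 1 | no | $\Omega(\sqrt{MT\log N})$ | any |
| PREPAY, full mode | 1 or $M$ | no | $O(\sqrt{T\log T})$ | $\tilde\Theta(M\sqrt{\log N}\,T^{-1/4})$ |
| PREPAY, pair mode | 1 or 2 | no | $O(\sqrt{T\log T})$ | $\tilde\Theta(\sqrt{M\log N}\,T^{-1/4})$ |

**Related Work.** The routers in [1, 2] build on drift-plus-penalty control [4]. Constrained contextual bandits have been studied with policy classes [5] and with regression oracles [6], most recently without Slater's condition [7]. These methods play one arm per round. For that protocol, $\sqrt{MT\log N}$ is the familiar order of regret with expert advice [8, 9].

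The closest earlier result is by Russo et al. [10]. For $N$ experts without costs or constraints, they obtain regret $O(T^2\log N/k^2)$ from $k$ rounds in which the best action is played and all losses are revealed. They show that $T^2/k^2$ is necessary for $k\gtrsim T^{2/3}$ when the other rounds give no feedback. Our full mode uses their mechanism, and our hard instance extends their two-action instance. Bhaskara et al. [11] showed that taking the better of two samples in every round can give constant regret. Our pair mode uses this idea. See [12, 13] for later work on probing and [14] for a related effect of abstention.

These probing results concern unconstrained regret. What we add is the constrained trade-off with paid queries, its sharp dependence on $M$ and $N$, and the separation between pairs and full-zoo queries. We also borrow importance-weighted exponential weights with a bonus [8, 15] and exponential Lyapunov functions [16].

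## 2 PREPAY: Model Selection with Self-Financing Exploration

### 2.1 Problem Formulation

The zoo has $M\ge2$ models. Request $t$ has an observed description $a_t$, which includes the costs $E_{m,t}\in[0,1]$, and hidden labels $s_{m,t}\in\{0,1\}$. The labels may be arbitrarily dependent across models. They are fixed before the router acts on the request.

The router queries distinct models one at a time, sees each label, and decides when to stop. Let $A_t\neq\emptyset$ be the queried set. A router is *single-query* if always $|A_t|=1$, and *one-or-all* if always $|A_t|\in\{1,M\}$.

**Inference Cost** (Objective). Every query is paid for, so request $t$ costs $C_t=\sum_{m\in A_t}E_{m,t}$.

**Service-Level Agreement** (Constraint). The best output is served, so the satisfaction is $S_t=\max_{m\in A_t}s_{m,t}$. The violation of a target $\alpha\in[0,1]$ is
$$\mathrm{Vio}_t=\sum_{\tau\le t}(\alpha-S_\tau).$$

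**Control Problem.** Let $\Pi$ be a class of $N\ge2$ policies, each mapping a request to one model. For example, the routing rules described by $k$ bits of predictor weights form a class with $\log N\le k$. We write $s_{\pi,t}$ and $E_{\pi,t}$ for the label and cost of model $\pi(a_t)$. For i.i.d. requests, their means are $s(\pi)$ and $E(\pi)$. Functions of a policy extend linearly to mixtures $\nu$ over $\Pi$. Define
$$E^{\rm OPT}=\min\{E(\nu):s(\nu)\ge\alpha\},\qquad \mathrm{Gap}=\frac1T\sum_{t=1}^T\mathbb E[C_t]-E^{\rm OPT}.$$
As in [1], the benchmark queries one model per request.

**Challenges.** Without slack, a tiny increase in satisfaction may be very expensive, or impossible for every policy in $\Pi$. A virtual queue then cannot be relied on to repair estimation errors, and its multiplier has no uniform bound.

### 2.2 Online Decision Making

**Methodology.** PREPAY explores on the first $n$ requests, where $1\le n\le T/2$. It then spreads the satisfaction surplus of that phase over the remaining requests. Set $(\Gamma,H)=(2,2M)$ in *pair mode* and $(\Gamma,H)=(M,1)$ in *full mode*. Here $\Gamma$ bounds the cost of a request, and $H$ bounds the estimates in Section 2.3. Let
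$$p=\frac nT,\quad \ell=\log\frac1p,\quad L=\log\frac{2N}p,\quad \kappa=\sqrt{\frac\ell T},\quad \beta=\frac p{32},\quad D=5\sqrt{T\ell}+\frac{90HL}{p^2}.$$
We require $D\le T/2$, since otherwise our violation bound is trivial.

**Virtual Queue.** The queue tracks a target $\alpha'$ that is lowered by the surplus. It may become negative, and the price of satisfaction is exponential in its length.

> **Algorithm 1: PREPAY**
>
> 1. *Explore.* Serve requests $1,\dots,n$ as in Section 2.3, and obtain $\hat s$ and $\hat E$.
> 2. *Record the surplus.* Set $B=\sum_{t\le n}(S_t-\alpha)$, $\ \alpha'=\alpha-(B^++D)/T$, and $Q_{n+1}=0$.
> 3. *Route.* For $t=n+1,\dots,T$, as long as $Q_t<\sqrt{T\ell}$:
>    - set $\lambda_t=\kappa\Gamma n\,e^{\kappa Q_t}$;
>    - choose $\pi_t\in\arg\min_{\pi\in\Pi}\{\hat E(\pi)-\lambda_t\hat s(\pi)\}$ and query only $\pi_t(a_t)$;
>    - set $Q_{t+1}=Q_t+\alpha'-S_t$.
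> 4. *Fall back.* Serve any remaining requests with a fresh run of the exploration routine.

### 2.3 Request Satisfaction Estimation

The choice of $\pi_t$ depends only on differences between policies. We therefore estimate satisfaction relative to another output for the same request.

**Full Mode.** Query all models and set $x_t(\pi)=s_{\pi,t}-S_t$.

**Pair Mode.** Keep a distribution $w_t$ over $\Pi$, initially uniform. Let
$$P_t(m)=w_t(\{\pi:\pi(a_t)=m\}),\qquad R_t(m)=\tfrac12P_t(m)+\tfrac1{2M}.$$
Draw $I_t\sim P_t$ and $J_t\sim R_t$ independently, and query $\{I_t,J_t\}$. With $\eta=1/(100M)$, set
$$x_t(\pi)=\frac{\mathbf 1\{\pi(a_t)=J_t\}}{R_t(J_t)}\,(s_{J_t,t}-s_{I_t,t}),\qquad w_{t+1}(\pi)\propto w_t(\pi)\,e^{\eta\left(x_t(\pi)+|x_t(\pi)|/8\right)}.$$

In both modes $|x_t(\pi)|\le H$, and the routine returns
$$\hat s(\pi)=\frac1n\sum_{t\le n}\big(x_t(\pi)-\beta|x_t(\pi)|\big),\qquad \hat E(\pi)=\frac1n\sum_{t\le n}E_{\pi,t}.$$

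**Key Insight.** Suppose the outputs being compared disagree on a fraction $\rho$ of requests. The estimation error then loses about $T\sqrt{\rho H\log N/n}$ satisfied requests over the horizon. However, one of the two outputs is satisfactory whenever they disagree, so exploration earns a surplus of order $n\rho$. Since
$$T\sqrt{\rho H\log N/n}\le n\rho+H\log N/p^2,$$
the surplus covers the error up to a term that does not depend on $\rho$.

## 3 Performance Analysis

We first bound the violation and the cost of PREPAY, and then show that the trade-off is optimal. All proofs are in the appendix. The letters $c$ and $C$ denote small and large positive absolute constants, and $O,\Omega,\Theta$ hide only absolute constants. We write $\mathcal F_t$ for the history through request $t$, including hidden labels.

### 3.1 Constraint Satisfaction

**Assumption 1.** Some mixture $\nu$, unknown to the router, has $\mathbb E[s_{\nu,t}\mid\mathcal F_{t-1}]\ge\alpha$ for all $t$.

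For i.i.d. requests, this says only that the SLA is feasible.

**Theorem 1.** *Let $\Lambda=\min_\nu\max_{\mathcal I}\sum_{t\in\mathcal I}(\alpha-s_{\nu,t})$, where $\mathcal I$ ranges over the intervals of $\{1,\dots,T\}$, including the empty one. For any adaptively chosen requests and any $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*
$$\max_{t\le T}\mathrm{Vio}_t\le2\Lambda+D+\sqrt{T\ell}+1+200H\log(N/\delta).$$
*Under Assumption 1,*
$$\mathbb E\Big[\max_{t\le T}\mathrm{Vio}_t\Big]=O\Big(\sqrt{T\ell}+\frac{HL}{p^2}\Big).$$

The proof shows that exploration never falls far behind any policy, and that the queue limit controls the routing phase.

### 3.2 Cost Optimality

**Assumption 2.** The requests, including their costs and labels, are i.i.d., and each is independent of the preceding history.

**Theorem 2.** *Under Assumptions 1 and 2, $\mathrm{Gap}\le6\Gamma p+\sqrt{2L/n}$.*

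The main step compares the learned policy with the optimum at all prices simultaneously. The surplus cancels the part of the error that grows with the price, so the optimal multiplier never enters the bound.

Full mode also works with a cross-entropy predictor in place of a finite class. The predictor should be trained on the *miss labels* $\max_js_{j,t}-s_{m,t}$. Let $u_m(a)$ be their conditional means, and let $\mathrm{kl}$ denote binary relative entropy.

**Proposition 1.** *Let $\Pi$ contain all stationary policies, and let Assumptions 1 and 2 hold. Suppose that, with probability at least $1-p$, the predictor $\hat u$ fitted to the exploration data has excess cross-entropy*
$$\sum_m\mathbb E_a\,\mathrm{kl}\big(u_m(a)\,\|\,\hat u_m(a)\big)\le d/n.$$
*Run full mode with $3d$ in place of $HL$, and route to $\arg\min_m\{E_{m,t}+\lambda_t(1+\beta)\hat u_m(a_t)\}$. Then $\mathbb E[\max_t\mathrm{Vio}_t]=O(\sqrt{T\ell}+d/p^2)$ and $\mathrm{Gap}\le4Mp$.*

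This per-request rule has the same form as that of MESS+. Only the excess loss matters, so label noise leaves no floor of order $MF_{\min}$.

### 3.3 Optimality of the Trade-off

An *instance* is a target $\alpha$ and a request distribution satisfying Assumptions 1 and 2. Throughout this subsection we assume
$$N>T^4\qquad\text{and}\qquad T\ge5M\log N.\tag{1}$$
The first condition asks that the policies need more than $4\log_2T$ bits to describe. The second makes the single-query rate smaller than $T$.

**Theorem 3.** *There is a class of $N$ policies for which the following hold for all $\varepsilon\in(0,1/256]$.*

1. *Every router with $\mathrm{Gap}\le\varepsilon$ on all instances has, on some instance,*
$$\mathbb E[\mathrm{Vio}_T]\ge c\min\big\{T,\sqrt{T\log(1/\varepsilon)}\big\}+c\min\Big\{\sqrt{MT\log N},\ \frac{M\log N}{\varepsilon^2}\Big\}.$$
2. *For one-or-all routers, the same holds with $M^2\log N/\varepsilon^2$ in place of $M\log N/\varepsilon^2$.*
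3. *Whatever its cost, a single-query router has $\mathbb E[\mathrm{Vio}_T]\ge c\sqrt{MT\log N}$ on some instance. A router that must choose the served model before seeing any label of the current request has $\mathbb E[\mathrm{Vio}_T]\ge c\sqrt{T\log N}$ on some instance, even if it then sees all labels for free.*

By part 3, complete labels alone do not give Theorem 1. The router must also be able to serve the better output. By part 1, overspending by less than $(M\log N/T)^{1/4}$ cannot beat the single-query order. Above this threshold, our bounds match. In the corollaries, minimax values are taken in the worst case over classes of size $N$ and over instances.

**Corollary 1.** *For $(M\log N/T)^{1/4}\le\varepsilon\le c$, the minimax expected violation among routers with $\mathrm{Gap}\le\varepsilon$ is*
$$\Theta\Big(\sqrt{T\log(1/\varepsilon)}+\frac{M\log N}{\varepsilon^2}\Big),$$
*and pair mode attains it.*

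**Corollary 2.** *Require $\mathbb E[\mathrm{Vio}_T]\le v$, where $C\sqrt{T\log T}\le v\le c\sqrt{MT\log N}$. No single-query router can guarantee this. The minimax cost gap is*
$$\Theta\Big(\sqrt{\frac{M\log N}v}\Big)\ \text{ for general routers},\qquad \Theta\Big(M\sqrt{\frac{\log N}v}\Big)\ \text{ for one-or-all routers},$$
*in each case provided that the expression is at most $c$.*

At $v=C\sqrt{T\log T}$, the promised violation depends on neither the zoo nor the policy class. Full mode then explores on $\tilde\Theta(\sqrt{\log N}\,T^{3/4})$ requests and has gap $\tilde\Theta(M\sqrt{\log N}\,T^{-1/4})$. These are the powers of $T$ and $M$ in [1]. They are optimal for this requirement, although they need not be optimal under the stronger assumptions made there.

**Corollary 3.** *Suppose that some policy has $s(\pi)\ge\alpha+\gamma$ for a known $\gamma\in(0,1/8]$. Then $\mathbb E[\mathrm{Vio}_T]\le0$ is achievable with*
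$$\mathrm{Gap}=O\Big(\Big(\frac{M\log N}{\gamma T}\Big)^{1/3}+\frac1\gamma\sqrt{\frac{\log T}T}\Big),$$
*provided that the sum is at most $c$. Conversely, for $M\ge3$, every router with this guarantee has worst-case gap at least*
$$c\min\Big\{1,\ \frac1\gamma\sqrt{\frac{M\log N}T},\ \Big(\frac{M\log N}{\gamma T}\Big)^{1/3}\Big\}.$$
*For single-query routers, the last entry of the minimum can be omitted.*

## 4 Conclusion

Asking a second model on a small fraction of requests separates the SLA violation into a sampling term that depends on the horizon and a learning term that does not. We have determined both terms up to constants. Comparing two outputs is enough, so a provider need not collect feedback on the whole zoo.

Our results are theoretical, and we have not optimized the constants or run experiments. Pair mode keeps one weight per policy, so an efficient version remains open. Full mode needs only the minimization in Algorithm 1 or the predictor of Proposition 1. For $\varepsilon<(M\log N/T)^{1/4}$, we prove no matching upper bound. Finally, as in the exploration step of MESS+, a user or verifier must label the outputs while the request is being served.

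## References

[1] H. Woisetschläger, R. Zhang, S. Wang, and H.-A. Jacobsen. MESS+: Dynamically learned inference-time LLM routing in model zoos with service level guarantees. *NeurIPS*, 2025. arXiv:2505.19947.

[2] H. Woisetschläger, A. Mammadli, R. Zhang, and S. Wang. Cost-optimal LLM routing with limited user feedback under user satisfaction guarantees. arXiv:2606.19376, 2026.

[3] L. Chen, M. Zaharia, and J. Zou. FrugalGPT: How to use large language models while reducing cost and improving performance. arXiv:2305.05176, 2023.

[4] M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[5] S. Agrawal, N. Devanur, and L. Li. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. *COLT*, 2016.

[6] A. Slivkins, K. Sankararaman, and D. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*, 2023.

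[7] D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

[8] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[9] Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.

[10] M. Russo, A. Celli, R. Colini Baldeschi, F. Fusco, D. Haimovich, D. Karamshuk, S. Leonardi, and N. Tax. Online learning with sublinear best-action queries. *NeurIPS*, 2024. arXiv:2407.16355.

[11] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023. arXiv:2211.02703.

[12] Y. Guan. Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248, 2026.

[13] F. Bacchiocchi, M. Castiglioni, A. Marchesi, and F. E. Stradi. Multi-armed bandits with best-action queries. arXiv:2605.08287, 2026.

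[14] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.

[15] A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. *AISTATS*, 2011.

[16] A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

We first show that exploration earns a surplus over each policy in proportion to their observed disagreement.

**Lemma 1.** *Start the exploration routine at any stopping time, on adaptively chosen requests. With probability at least $1-\delta$, for every $\pi\in\Pi$ and every initial segment $\mathcal I$ of the run,*
$$\sum_{t\in\mathcal I}(S_t-s_{\pi,t})\ge\frac1{16}\sum_{t\in\mathcal I}|x_t(\pi)|-K_\delta,$$
*where $K_\delta=100H\log(N/\delta)$ in pair mode and $K_\delta=0$ in full mode.*

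*Proof.* In full mode, $S_t-s_{\pi,t}=|x_t(\pi)|$.

In pair mode, fix $\pi$. Condition on the past and on the current request, including its labels, and drop the index $t$. Let $\pi'\sim w$ be an independent auxiliary draw, and put
$$\bar s=\mathbb E[s_I],\qquad g=\mathbb E[S-s_I],\qquad q=\Pr\{s_I\ne s_\pi\}.$$
Since $R\ge P/2$, we have $g\ge\bar s(1-\bar s)/2$. The definition of $x$ gives
$$\mathbb E[x(\pi)]=s_\pi-\bar s,\quad \mathbb E|x(\pi)|=q,\quad \mathbb E[x(\pi')]=0,\quad \mathbb E|x(\pi')|=2\bar s(1-\bar s)\le4g.$$
Define
$$\xi=\Big(x(\pi')+\frac{|x(\pi')|}8\Big)-\Big(x(\pi)+\frac{|x(\pi)|}{16}\Big)+s_\pi-S.$$
Using $\mathbb E[S]=\bar s+g$ and $\mathbb E|s_\pi-S|\le q+g$, we obtain
$$\mathbb E[\xi]\le-\Big(\frac g2+\frac q{16}\Big),\qquad \mathbb E|\xi|\le\frac{11}2g+\frac{33}{16}q\le33\Big(\frac g2+\frac q{16}\Big).$$
Each of the two brackets in $\xi$ is zero or has the sign of $s_J-s_I$. Hence $|\xi|\le\frac94M+1\le3M$. Since $e^z\le1+z+z^2$ for $z\le1$,
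$$\mathbb E[e^{\eta\xi}]\le1-\eta(1-99M\eta)\Big(\frac g2+\frac q{16}\Big)\le1.$$

Now let
$$Z_t=\frac1{w_t(\pi)}\exp\Big(\eta\sum_{\tau<t}\Big(s_{\pi,\tau}-S_\tau+\frac{|x_\tau(\pi)|}{16}\Big)\Big),$$
where the sum starts at the beginning of the run. By the weight update, $Z_{t+1}/Z_t$ is the average of $e^{\eta\xi}$ over $\pi'\sim w_t$. Thus $Z$ is a nonnegative supermartingale with initial value $N$. Ville's inequality gives $\sup_tZ_t\le N^2/\delta$ with probability at least $1-\delta/N$. The lemma follows from $w_t(\pi)\le1$, a union bound over $\pi$, and $100M\log(N^2/\delta)\le K_\delta$. ∎

*Proof of Theorem 1.* Apply Lemma 1 to the exploration phase and to the fallback phase, and average it over the mixture attaining $\Lambda$. With probability at least $1-2\delta$, every initial segment of either phase adds at most $\Lambda+K_\delta$ to the violation. In particular, $B^+-B\le\Lambda+K_\delta$.

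If $t$ is a routing round, then $Q_{t+1}\le\sqrt{T\ell}+1$, and
$$\mathrm{Vio}_t=-B+\frac{t-n}T(B^++D)+Q_{t+1}\le\Lambda+K_\delta+D+\sqrt{T\ell}+1.$$
Adding the fallback phase proves the first claim.

Under Assumption 1, $\Lambda$ is at most twice the largest absolute value of the martingale $\sum_{\tau\le t}(\mathbb E[s_{\nu,\tau}\mid\mathcal F_{\tau-1}]-s_{\nu,\tau})$. Its increments have variance at most $1/4$, so Doob's $L^2$ inequality gives $\mathbb E[\Lambda]\le2\sqrt T$. The algorithm does not depend on $\delta$, so integrating the tail bound proves the second claim. ∎

### A.2 Proof of Theorem 2

Let $\nu^*$ attain $E^{\rm OPT}$, and let $\pi_\lambda$ minimize $\hat E(\pi)-\lambda\hat s(\pi)$.

**Lemma 2.** *There is an event $\mathcal G\in\mathcal F_n$ of probability at least $1-4p$ on which, for all $\lambda\ge0$,*
$$E(\pi_\lambda)+\lambda\big(\alpha'+4\kappa-s(\pi_\lambda)\big)\le E^{\rm OPT}+\sqrt{2L/n}.\tag{2}$$

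*Proof.* We have $\mathbb E[x_t(\pi)\mid\mathcal F_{t-1}]=s(\pi)-o_t$, where $o_t=s(w_t)$ in pair mode and $o_t=\mathbb E[\max_ms_{m,t}]$ in full mode. In both cases $o_t$ does not depend on $\pi$. Put
$$o=\frac1n\sum_{t\le n}o_t,\qquad X(\pi)=\sum_{t\le n}|x_t(\pi)|,\qquad b=\frac{HL}{\beta n}.$$
For $\zeta=\pm\beta/H$, the products $\prod_{\tau\le t}(1+\zeta x_\tau(\pi))e^{-\zeta(s(\pi)-o_\tau)}$ form a nonnegative supermartingale starting at 1. By Markov's inequality, with probability at least $1-p$, all $2N$ of these products are at most $e^L$ at time $n$. Take logarithms, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ together with $x_t(\pi)^2\le H|x_t(\pi)|$. This gives, for all $\pi$,
$$s(\pi)-b-\frac{2\beta X(\pi)}n\le\hat s(\pi)+o\le s(\pi)+b.\tag{3}$$

By Hoeffding's inequality, each of the following holds with probability at least $1-p$:
$$\max_\pi|\hat E(\pi)-E(\pi)|\le\sqrt{L/(2n)},\qquad \sum_{t\le n}s_{\nu^*,t}\ge\alpha n-\sqrt{n\ell/2}.$$
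Let $\mathcal G$ be the intersection of these two events, the event (3), and the event of Lemma 1 with $\delta=p$. On $\mathcal G$, averaging Lemma 1 over $\nu^*$ gives
$$X(\nu^*)\le16\big(B+\sqrt{n\ell/2}+K_p\big).$$
We have $32\beta/n=1/T$, $\ 2bT=64HL/p^2$, and $K_p\le25HL/p^2$. Therefore
$$2b+\frac{2\beta X(\nu^*)}n\le\frac{B^++D-4\sqrt{T\ell}}T=\alpha-\alpha'-4\kappa.\tag{4}$$
By the choice of $\pi_\lambda$, we have $\hat E(\pi_\lambda)-\lambda\hat s(\pi_\lambda)\le\hat E(\nu^*)-\lambda\hat s(\nu^*)$. Applying (3) and the cost estimate to both sides yields
$$E(\pi_\lambda)-\lambda s(\pi_\lambda)\le E^{\rm OPT}+\sqrt{2L/n}-\lambda\Big(\alpha-2b-\frac{2\beta X(\nu^*)}n\Big).$$
Combining this with (4) proves (2). ∎

*Proof of Theorem 2.* Let $\Phi_t=\Gamma ne^{\kappa Q_t}$, so that $\lambda_t=\kappa\Phi_t$. Since $B^+\le T/2$ and $D\le T/2$, we have $|\alpha'-S_t|\le2$ and $\kappa\le1/10$. In a routing round, the inequality $e^z\le1+z+z^2$ gives
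$$\Phi_{t+1}-\Phi_t\le\lambda_t(\alpha'+4\kappa-S_t).$$
The policy $\pi_t$ is determined before request $t$ arrives. On $\mathcal G$, Lemma 2 therefore implies
$$\mathbb E[C_t+\Phi_{t+1}-\Phi_t\mid\mathcal F_{t-1}]\le E^{\rm OPT}+\sqrt{2L/n}.$$
Let $\sigma$ be the last routing round. The event $\{t\le\sigma\}$ belongs to $\mathcal F_{t-1}$, so summing gives, on $\mathcal G$,
$$\mathbb E\Big[\sum_{t=n+1}^\sigma C_t+\Phi_{\sigma+1}\ \Big|\ \mathcal F_n\Big]\le\Gamma n+T\big(E^{\rm OPT}+\sqrt{2L/n}\big).$$
If the fallback occurs, then $\Phi_{\sigma+1}\ge\Gamma ne^\ell=\Gamma T$, which is at least its entire cost. The left side thus bounds the expected cost after exploration. Exploration costs at most $\Gamma n$, and the complement of $\mathcal G$ contributes at most $4p\Gamma T$. Dividing the total by $T$ proves the theorem. ∎

### A.3 Proof of Proposition 1

For $y,z\ge0$, we have $y\le(1+\beta)z+(1+1/\beta)(\sqrt y-\sqrt z)^2$. Also, $(\sqrt u-\sqrt{\hat u})^2\le\mathrm{kl}(u\|\hat u)$. Write $u(\pi)=\mathbb E_a[u_{\pi(a)}(a)]$, define $\hat u(\pi)$ likewise, and put $b=2d/(\beta n)$. On the assumed event, every policy satisfies
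$$u(\pi)\le(1+\beta)\hat u(\pi)+b,\qquad \hat u(\pi)\le(1+\beta)u(\pi)+b.$$
The routing rule $\pi_\lambda$ minimizes $E(\pi)+\lambda(1+\beta)\hat u(\pi)$ over all policies. Hence, for any fixed feasible $\nu$,
$$E(\pi_\lambda)+\lambda u(\pi_\lambda)\le E(\nu)+\lambda\big((1+3\beta)u(\nu)+3b\big).$$
Note that $u(\pi)=\mathbb E[\max_ms_{m,t}]-s(\pi)$. By Hoeffding's inequality, $nu(\nu)\le B+\sqrt{n\ell/2}$ with probability at least $1-p$. In that case,
$$T\big(3\beta u(\nu)+3b\big)\le B^++\sqrt{n\ell/2}+192d/p^2\le T(\alpha-\alpha'-4\kappa).$$
So (2) holds with right side $E(\nu)$, with probability at least $1-2p$. The proof of Theorem 2 then bounds the average cost by $E(\nu)+4Mp$, and we take the infimum over $\nu$. The proof of Theorem 1 applies with $K_\delta=0$. ∎

### A.4 Proof of Theorem 3

We use two Chernoff bounds for a sum $X$ of independent Bernoulli variables:
$$\Pr\{X\ge\tfrac32\mathbb EX\}\le e^{-\mathbb EX/10},\qquad \Pr\{X\ge z\}\le2^{-z}\ \text{ for }z\ge6\,\mathbb EX.$$
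We also use the standard bounds
$$y\log(1/z)-\log2\le\mathrm{kl}(y\|z)\le\frac{(y-z)^2}{z(1-z)}.\tag{5}$$

**Hard instances.** Apart from its costs, a request is a vector $a\in\{1,\dots,M\}^N$, and policy $i$ chooses model $a(i)$. Let the requests be uniform and let every cost be 1. Fix $0<\Delta\le\rho\le1/2$.

Each request has a hidden fair bit $Y_t$. If $Y_t=0$, all models fail. If $Y_t=1$, the models fail independently. In instance $\theta\in\{1,\dots,N\}$, model $a_t(\theta)$ then fails with probability $\rho-\Delta$, and every other model fails with probability $\rho$. Set $\alpha=(1-\rho+\Delta)/2$. Policy $\theta$ is feasible and $E^{\rm OPT}=1$.

Let $\mathbb P_\theta$ be the law of the interaction. Let $\mathbb P_0$ be the law when all these failure probabilities equal $\rho$. Write $I_t$ for the first model queried, and call all further queries *extra*. We help the router by revealing $Y_t$ as soon as it announces a second query on request $t$.

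**Lemma 3.** *Let $N\ge T^4$, $\ T\ge5M\log N$, and $c_0=1/4000$. Suppose a router makes at most $rT$ extra queries in expectation on each instance $\theta$, and*
$$\Delta\le c_0,\qquad \Delta^2\Big(1+\frac r\rho\Big)\le c_0\,\frac{M\log N}T.\tag{6}$$
*Then $\mathbb E_\theta\,\#\{t:I_t\ne a_t(\theta)\}\ge T/8$ for some $\theta$.*

*Proof.* The size conditions imply $T\ge200$, $\ \log N\ge21$, and $MT\le\sqrt N$. Truncate the router as follows: when it is about to exceed $4rT$ extra queries, it stops making them and uses model 1 on all later requests. By Markov's inequality, this happens with probability at most $1/4$ on each instance. We analyze the truncated router.

*Step 1: few policies can be followed closely.* A *pattern* is a sequence $(I_t,A_t)_{t\le T}$ with at most $4rT$ extra queries. For a pattern and a policy $i$, define
$$U_i=\#\{t:I_t=a_t(i)\},\qquad W_i=\#\{t:|A_t|\ge2,\ a_t(i)\in A_t\}.$$
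Call $i$ *heavy* if $U_i\ge3T/(2M)$ or $W_i\ge z$, where $z=48rT/M+\log N$.

Fix a pattern and draw the requests at random. Then $\mathbb EU_i=T/M$ and $\mathbb EW_i\le8rT/M$. So $i$ is heavy with probability at most $e^{-T/(10M)}+2^{-z}\le2/\sqrt N$, independently across $i$. The probability of at least $12\sqrt N$ heavy policies is therefore at most $2^{-12\sqrt N}$. There are at most $4^{MT}\le2^{2\sqrt N}$ patterns. A union bound over them shows that, for the pattern the router actually produces,
$$\frac1N\sum_i\mathbb P_0\{i\text{ is heavy}\}\le\frac{12}{\sqrt N}+2^{-10\sqrt N}\le N^{-1/4}.\tag{7}$$

*Step 2: little is learned about $\theta$ before it is heavy.* Stop the transcript when the router announces a query that makes $\theta$ heavy, before anything further is revealed. Only three kinds of observation have different conditional laws under $\mathbb P_\theta$ and $\mathbb P_0$. We bound their divergences by (5).

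- The first label, when $I_t=a_t(\theta)$, contributes $\mathrm{kl}\big(\frac{1-\rho+\Delta}2\,\big\|\,\frac{1-\rho}2\big)\le\frac43\Delta^2$.
- The bit $Y_t$, revealed after that label was 0, contributes $\mathrm{kl}\big(\frac{\rho-\Delta}{1+\rho-\Delta}\,\big\|\,\frac\rho{1+\rho}\big)\le\Delta^2/\rho$.
- An extra query to $a_t(\theta)$, when $Y_t=1$, contributes $\mathrm{kl}(\rho-\Delta\,\|\,\rho)\le2\Delta^2/\rho$.

Each observation of the first kind follows its own increment of $U_\theta$. Each observation of the other kinds follows its own increment of $W_\theta$. By the chain rule, (6), and $\Delta\le\rho$, the divergence of the stopped transcript under $\mathbb P_\theta$ from that under $\mathbb P_0$ is at most
$$\frac{2\Delta^2T}M+\frac{2\Delta^2z}\rho\le98c_0\log N\le\frac{\log N}{40}.$$

*Step 3: conclusion.* The stopped transcript determines whether $\theta$ is heavy. Data processing, joint convexity of $\mathrm{kl}$, (5), and (7) give
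$$\frac1N\sum_\theta\mathbb P_\theta\{\theta\text{ is heavy}\}\le\frac{(\log N)/40+\log2}{(\log N)/4}\le\frac14.$$
For some $\theta$, with probability at least $1/2$, there is thus no truncation and $\theta$ is not heavy. On this event, the original router has $U_\theta<3T/4$. ∎

A first query other than $a_t(\theta)$ succeeds with probability $\alpha-\Delta/2$. Moreover,
$$S_t-s_{I_t,t}\le Y_t\,\mathbf 1\{s_{I_t,t}=0,\ |A_t|\ge2\}.\tag{8}$$
When the router decides to continue after a failure, $Y_t=1$ has conditional probability at most $\rho/(1+\rho)\le\rho$. So, on the instance given by Lemma 3,
$$\mathbb E[\mathrm{Vio}_T]\ge\frac{\Delta T}{16}-\rho\,\mathbb E\,\#\{t:|A_t|\ge2\}.\tag{9}$$

**The learning term in parts 1 and 2.** Let $h=1$ for general routers and $h=M-1$ for one-or-all routers. If $\mathrm{Gap}\le\varepsilon$, we may take $r=\varepsilon$, and the expected number of requests with an extra query is at most $\varepsilon T/h$. Choose
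$$\Delta=\frac{c_0}{64}\min\Big\{\sqrt{\frac{M\log N}T},\ \frac{hM\log N}{\varepsilon^2T}\Big\},\qquad \rho=\min\Big\{\frac12,\ \frac{h\Delta}{32\varepsilon}\Big\}.$$
Then $\Delta\le\rho$ and $\Delta^2(1+\varepsilon/\rho)\le2\Delta^2+32\Delta\varepsilon^2/h$, so (6) holds. By (9), $\mathbb E[\mathrm{Vio}_T]\ge\Delta T/32$.

**The sampling term in parts 1 and 2.** Use the same policy class, with the constant request $a=(1,2,\dots,2)$ and $\alpha=1/2$. Model 1 is free. All other models cost 1 and share one label. Let $\Delta=\frac16\min\{1,\sqrt{\log(1/\varepsilon)/T}\}$. The outcomes $(s_1,s_2)=(1,1),(0,1),(0,0)$ have probabilities
$$\big(\tfrac12,\ \Delta,\ \tfrac12-\Delta\big)\ \text{ in instance A},\qquad \big(\tfrac12-\Delta,\ \Delta,\ \tfrac12\big)\ \text{ in instance B}.$$
Both instances are feasible. Let $f_{\rm A}$ and $f_{\rm B}$ be the probabilities that the router makes a paid query in a uniformly random round. Since $E^{\rm OPT}=0$ in A, we have $f_{\rm A}\le\varepsilon$.

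Even if all labels are revealed, the divergence of B from A is $-\Delta\log(1-2\Delta)\le4\Delta^2$ per request. By data processing and (5),
$$f_{\rm B}\le\frac{4\Delta^2T+\log2}{\log(1/\varepsilon)}\le\frac19+\frac18<\frac14.$$
At the first paid query on a request in B, the outcome $(0,1)$ has conditional probability at most $2\Delta$, whether or not $s_1$ has been seen. Hence $\mathbb E[\mathrm{Vio}_T]\ge\Delta T(1-2f_{\rm B})\ge\Delta T/2$ in B. The larger of the sampling and learning bounds is at least half their sum, which proves parts 1 and 2.

**Part 3.** Return to the hard instances with $\rho=1/2$, and regard the served model as the first query. Then $S_t=s_{I_t,t}$, so Lemma 3 gives $\mathbb E[\mathrm{Vio}_T]\ge\Delta T/16$. For single-query routers, take $r=0$ and $\Delta=c_0\sqrt{M\log N/T}$. For routers that see all labels, take $r=M-1$ and $\Delta=c_0\sqrt{\log N/T}$. Both choices satisfy (6). ∎

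### A.5 Proofs of the Corollaries

By (1) and $p\ge1/T$, we have $\ell\le\log T$ and $L\le2\log N$.

*Proof of Corollary 1.* Run pair mode with $n=\lfloor\varepsilon T/24\rfloor$. Since $M\log N\le\varepsilon^4T$, we have $p=\Theta(\varepsilon)$, $\ L/n=O(\varepsilon^3)$, and $D/T=O(\varepsilon^2)$. For small enough $c$, Theorem 2 gives $\mathrm{Gap}\le\varepsilon$, and Theorem 1 gives the violation bound. Theorem 3 matches it because $M\log N/\varepsilon^2\le\sqrt{MT\log N}$. ∎

*Proof of Corollary 2.* In either mode, take $n=\lceil C_1T\sqrt{H\log N/v}\rceil$ for a large constant $C_1$. For large $C$ and small $c$, we have $n,D\le T/2$, and Theorem 1 gives expected violation at most $v$. Since $v^2\le MT\log N$ and $\Gamma H\ge M$,
$$\Gamma^2p^3T\ge\Gamma^2p^4T\ge(\Gamma H)^2\log N/M\ge\log N.$$
Hence $\sqrt{2L/n}\le2\Gamma p$, and Theorem 2 gives $\mathrm{Gap}=O(\Gamma\sqrt{H\log N/v})$. This is the claimed bound in each mode.

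For the lower bounds, apply Theorem 3 with $\varepsilon=c_1\sqrt{hM\log N/v}$, where $h\in\{1,M-1\}$ is as above. For small $c_1$ and $c$, the resulting violation exceeds $v$. The single-query claim is part 3 of that theorem. ∎

*Proof of Corollary 3.* Run pair mode with $p=\Theta((M\log N/(\gamma T))^{1/3})$ and target $\alpha+\omega$, where $\omega T$ is the expected violation bound of Theorem 1. Then $\omega=O(\sqrt{\log T/T}+\gamma p)$. For small $c$, we have $\omega\le\gamma$ and $n,D\le T/2$. Mixing $\nu^*$ with weight $\omega/\gamma$ on the slack policy meets the raised target at an extra cost of at most $\omega/\gamma$. Also, $\sqrt{2L/n}=O(p)$. Theorems 1 and 2 now give the upper bound.

For the lower bound, use the hard instances with $M-1$ models of cost $1/2$ and $N-1$ policies. Add a model of cost 1 whose label is $Y_t$, and a policy that always chooses it. With $\rho=4\gamma$ and $\Delta\le2\gamma$, this policy has slack $(\rho-\Delta)/2\ge\gamma$, and $E^{\rm OPT}=1/2$.

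Take a router with nonpositive expected violation and $\mathrm{Gap}\le\varepsilon$, where $\varepsilon>0$. In the protocol of Lemma 3, a call to the new model can be simulated by at most two ordinary queries, since a second query reveals $Y_t$. The simulation has $r=2\varepsilon$, and (8) still bounds the router's satisfaction. Whenever (6) holds for $M-1$ and $N-1$, inequality (9) therefore forces $\Delta\le32\rho\varepsilon=128\gamma\varepsilon$.

The choice $\Delta=256\gamma\varepsilon$ must then violate either $\Delta\le2\gamma$ or (6). This means that
$$\varepsilon\ge c\qquad\text{or}\qquad\gamma^2\varepsilon^2+\gamma\varepsilon^3\ge c\,M\log N/T,$$
which is the stated bound.

For a single-query router, simulate a call to the new model by one ordinary query whose label is ignored and replaced by an independent fair bit. Lemma 3 then applies with $r=0$. Each such call gains at most $\rho/2$ in expected satisfaction over the ordinary query, and there are at most $2\varepsilon T$ of them in expectation. The same argument applies without the term $\gamma\varepsilon^3$. ∎
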